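# Shrinking Planar Subgraphs: Linear-Time Maximum Flow for Planar Base Graphs with Bounded Vertex Throughput

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-dimensional flow instances from physics and computer vision often consist of a planar base graph in which any vertex may be joined to the source or the sink. We give a deterministic linear-time maximum flow algorithm for such networks, provided the capacities are integers and only a constant amount of flow can pass through each vertex. In particular, a maximum matching in a planar bipartite graph can be found in $O(n)$ time. The best previous bound known to us is $O(n\log^3 n/\log^2\log n)$. The main tool is an exact shrinking operation whose supervertices record their constraints in a sparse matrix. For rectangular four-neighbour grids with integer capacities, at most $U\ge2$ on grid arcs, we obtain time $O(n\log^3U)$. On these grids we also maintain the exact flow value under capacity changes in $\tilde O(U\sqrt n)$ worst-case time per change.

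*Keywords:* maximum flow, minimum cut, subgraph shrinking, planar graph, bipartite matching

## 1. Introduction

We are given a simple *base graph* $G=(V,E)$ with $n$ vertices, and two further vertices, the source $s$ and the sink $t$. Each edge $vw$ carries two arcs with capacities $c(v,w)$ and $c(w,v)$. Each $v\in V$ has terminal arcs $(s,v)$ and $(v,t)$. All capacities are nonnegative integers. We assume that $G$ is planar; the network including $s$ and $t$ usually is not. This setting contains binary image segmentation on four-neighbour grids, ground states of the two-dimensional random-field Ising model with integer data, and planar bipartite matching.

Liers and Pardella [15] studied two ways of simplifying grid instances: shrinking subgraphs to supervertices, and computing a good initial flow greedily. Their shrinking rules apply only when certain capacity inequalities hold. Their greedy flow may have to be corrected by a general algorithm. This raises the question whether shrinking and greedy routing alone can solve such instances, and whether they can do so in linear time.

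For a planar network with one source, one sink and unit capacities, linear time is known [3, 6]. Many terminals make the problem harder. Borradaile et al. [2] solve it in $O(n\log^3n)$ time, which Gawrychowski and Karczmarz [9] improved to $O(n\log^3n/\log^2\log n)$. These algorithms allow arbitrary capacities, but we know of no better bound even for maximum bipartite matching. For perfect matchings, the bound is $O(n\log^2n/\log\log n)$ [17, 18]. General networks can be solved in almost-linear time [5], and a near-linear algorithm has recently been announced [21]. None of these bounds is linear.

We call a network *$U$-bounded* if, for each $v\in V$, at least one of the following sets has total capacity at most $U$:

- the arcs of the base graph incident to $v$;
- all arcs entering $v$;
- all arcs leaving $v$.

Thus a base graph with bounded degrees and capacities gives an $O(1)$-bounded network, whatever the terminal capacities are.

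**Theorem 1.** *There is an absolute constant $\kappa$ such that a maximum flow and a minimum cut in a $U$-bounded integer network with planar base graph can be computed deterministically in $O(nU\log^\kappa(2U))$ time.*

**Corollary 2.** *A maximum matching in a planar bipartite graph can be computed deterministically in $O(n)$ time. No bound on the degrees is needed.*

We write $\tilde O(N)$ for $O(N\log^{O(1)}(2N))$. Arithmetic on input numbers and on integers of size polynomial in $nU$ takes constant time.

**Theorem 3.** *Let the base graph be a rectangular four-neighbour grid whose arcs have integer capacities at most $U$, where $U\ge2$. The terminal capacities are arbitrary nonnegative integers.*

*(a) A maximum flow can be computed deterministically in $O(n\log^3U)$ time.*

*(b) After $O(nU\log^\kappa U)$ preprocessing time, the maximum flow value can be maintained under changes of single capacities, within the above bounds, in $\tilde O(U\sqrt n)$ deterministic worst-case time per change. In the same time one can decide whether a given vertex belongs to the largest source side of a minimum cut.*

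Part (b) concerns the setting of dynamic graph cuts [14], where reusing the previous flow carries no sublinear guarantee.

We build on several earlier ideas. Planar flows were described by face potentials in [11, 17], and the Monge property of boundary distances was exploited in [7]. Small integer lengths make Monge matrices sparse. This fact underlies fast distance products [20, 8], compression of planar metrics [1] and dynamic string alignment [4]. Postnikov's permutations [19] are a closely related encoding. Repairing flow conservation along separators comes from [2], and our greedy rule is a known kind of polyhedral greedy algorithm [16].

The new ingredient is a way to merge sparse descriptions of total boundary length $B$ in $\tilde O(UB)$ time. The merge allows paths to cross the seams repeatedly, and it settles the flow imbalances on them. Explicit distance matrices require $B^2$ work, which is already linear in $n$ on each level of a separator hierarchy. With the faster merge, the costs of the levels form a convergent series.

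The paper is organized as follows. Section 2 contains the preprocessing and the greedy rule. Section 3 develops the shrinking operation. We prove Theorem 1 in Section 4, treat grids in Section 5, and conclude in Section 6.

## 2. Preprocessing and Greedy Flows

### 2.1. Capacity Normalization

We treat each connected component of $G$ separately and fix a plane embedding, which takes linear time.

**Observation 1.** *We may assume that $G$ has maximum degree three, that all capacities are at most $U$, and that each vertex has at most one terminal arc of positive capacity.*

Indeed, first send as much flow as possible along each path $s,v,t$ and subtract it from both arcs. This lowers all cuts by the same amount. Afterwards, every feasible flow passes at most $U$ units through each base vertex. We may therefore truncate all capacities at $U$, as in the capacity normalization of [15].

Next, replace each vertex by a path with one vertex per incident edge, in the order of the embedding. The path edges get capacity $U$ in both directions, and the terminal arc is attached anywhere on the path. Flows translate in both directions in linear time.

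We also attach an edge of capacity zero to a vertex of degree at most two. Its other end is a dummy vertex $\rho$, the *root*.

### 2.2. The Greedy Rule

Subdivide each edge by a *midpoint* into two *half-edges*. Base vertices and midpoints are called *nodes*. A base vertex has supply $h(v)=c(s,v)-c(v,t)$, and a midpoint has supply zero.

A *pseudoflow* $f$ assigns an integer to each half-edge. If $e$ is the half of $vw$ at $v$, then $f_e\in[-c(w,v),c(v,w)]$ is the net flow from $v$ to the midpoint. Let $\mathrm{out}_f(v)$ be the net outflow of a node $v$. Its *excess* is $h(v)-\mathrm{out}_f(v)$.

We *decide* the nodes one at a time, in any order. To decide $v$, consider all pseudoflows that agree with the earlier decisions. Among their values of $\mathrm{out}_f(v)$, fix one closest to $h(v)$. A decision is never revised.

**Lemma 4.** *Let $f$ agree with the decisions of all nodes. The maximum flow value is the sum of the positive supplies minus the sum of the positive excesses. A maximum flow can be obtained from $f$ in $O(nU)$ time.*

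PROOF (LEMMA 4). Suppose a residual path leads from a node $v$ of positive excess to a node $w$ of negative excess. Sending one unit along it moves both outflows closer to their supplies and changes no other outflow. This contradicts the decision for whichever of $v,w$ came first.

Hence the set $S$ of nodes reachable from positive excess contains no negative excess. Extend $f$ by saturating all terminal arcs. Every arc leaving $S\cup\{s\}$ is saturated, and no flow enters this set. The capacity of this cut is therefore the stated value.

Decompose the extended pseudoflow into unit cycles and unit paths, in $O(nU)$ time. The paths start at $s$ or at negative excess, and they end at $t$ or at positive excess. Since no flow enters $S\cup\{s\}$, only the $s$-$t$ paths cross the cut. They form a flow that saturates it. □

A minimum cut of the original network is then found by one search in its residual graph. It remains to make all decisions, and to find $f$, quickly.

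## 3. Shrinking Planar Subgraphs

### 3.1. Circular Matrices

Consider an integer matrix $D$ whose rows and columns are points on a circle. A point may be both a row and a column, in which case we call it *double*. Write $[p,p']$ for the clockwise interval from $p$ to $p'$. For rows $p\ne p'$ and columns $q\ne q'$, put

$$\Delta([p,p'],[q,q'])=D(p,q)+D(p',q')-D(p,q')-D(p',q).$$

This quantity is additive when the row interval is divided at a row, or the column interval at a column.

We call $D$ *circular* if $D(p,p)=0$ for every double point, and $\Delta(I,J)\ge0$ whenever $I$ and $J$ have disjoint interiors. The second condition is equivalent to

$$D(p,q')+D(p',q)\le D(p,q)+D(p',q')\quad\text{whenever the closed chords }pq\text{ and }p'q'\text{ meet.}\tag{1}$$

In particular, the triangle inequality holds through every double point.

An interval between consecutive rows, or between consecutive columns, is *elementary*. A *cell* is a pair of an elementary row interval and an elementary column interval with disjoint interiors. The *mass* of $D$ is the sum of $\Delta$ over all cells. Its *size* is its mass plus its number of points. Deleting rows or columns preserves circularity and does not increase the size.

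If $q,q'$ are consecutive points and both are double, the *width* of $[q,q']$ is $D(q,q')+D(q',q)$. By additivity, this is the total mass of the cells with column interval $[q,q']$. It is also the total mass of those with row interval $[q,q']$.

**Lemma 5.** *A circular matrix of size $N$ can be stored so that each entry is available in $O(\log^2 (2N))$ time. The structure is built with $\tilde O(N)$ entry evaluations and $\tilde O(N)$ further time.*

PROOF (LEMMA 5). Number the rows $p_1,p_2,\dots$ and the columns $q_1,q_2,\dots$ clockwise. Then

$$D(p_i,q_j)=D(p_i,q_1)+D(p_1,q_j)-D(p_1,q_1)+\sum_{i'<i,\;j'<j}\Delta([p_{i'},p_{i'+1}],[q_{j'},q_{j'+1}]).$$

Only $O(N)$ pairs of elementary intervals overlap, and we evaluate their terms directly. All other terms belong to cells. They are nonnegative integers, so at most $N$ of them are nonzero.

For a fixed row interval, the cells form a contiguous range, and the sum over any subrange takes four evaluations. Repeated halving, discarding ranges of sum zero, finds all nonzero cells. We store the first row and column explicitly, and the nonzero terms in a two-dimensional range tree. □

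From now on all matrices are stored in this way.

Let $a,b$ be consecutive points, in either order, and both double. A *shortcut* from $a$ to $b$ of integer length $\tau\ge-D(b,a)$ replaces $D$ by

$$D'(p,q)=\min\{D(p,q),\;D(p,a)+\tau+D(b,q)\}.\tag{2}$$

**Lemma 6.** *A shortcut preserves circularity and does not increase the mass.*

PROOF (LEMMA 6). For a double point $p$, we have $D(p,a)+\tau+D(b,p)\ge D(b,a)+\tau\ge0$. Thus $D'(p,p)=0$.

Let the chords $pq$ and $p'q'$ meet. If both $D'(p,q)$ and $D'(p',q')$ are given by the first term of (2), or both by the second, then (1) for $D'$ is immediate. Otherwise we may assume that only $D'(p,q)$ uses the shortcut.

The chord $p'q'$ meets $pa$ or $bq$. If it met neither, then $p,a,b,q$ would lie in the same component of the circle minus $\{p',q'\}$, because $a,b$ are consecutive. If it meets $pa$, then

$$D'(p,q')+D'(p',q)\le D(p,q')+D(p',a)+\tau+D(b,q)\le D(p',q')+D(p,a)+\tau+D(b,q),$$

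as required. If it meets $bq$, apply (1) to $bq$ and $p'q'$ in the same way.

For the mass, fix an elementary column interval $[q,q']$. The mass of its cells is the maximum minus the minimum of $D(p,q')-D(p,q)$, taken over the rows $p$ outside its interior. The point $b$ is such a row, since it is double. By (2), the new difference at $p$ lies between the old differences at $p$ and at $b$. Hence the range does not grow. □

### 3.2. Supervertices

A *supervertex* is a set of decided base vertices together with some decided midpoints of edges between them. Its *ports* are its half-edges whose midpoints are undecided. The ports have a cyclic order, and the positions between consecutive ports are *gaps*. Write $e^-$ and $e^+$ for the gaps before and after port $e$.

A supervertex carries an integer *offset* $o_e$ for each port, and a circular matrix $D$ whose points are the gaps, all double. We maintain the following invariant. The port values of the pseudoflows that agree with the decisions inside the supervertex are exactly the vectors

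$$f_e=o_e+x(e^+)-x(e^-),\qquad x\text{ integral},\quad x(q)-x(p)\le D(p,q)\ \text{ for all }p,q.\tag{3}$$

We call $x$ a *potential*. Distinct supervertices meet only in undecided midpoints, so their constraints are independent.

Since $D$ satisfies the triangle inequality, a feasible potential on a nonempty set of gaps extends to a further gap $m$ by

$$x(m)=\min_p\,\bigl(x(p)+D(p,m)\bigr),\tag{4}$$

where $p$ ranges over that set. In particular, $x(q)-x(p)$ attains every integer in $[-D(q,p),D(p,q)]$. Each port therefore has width at most $2U$, and a supervertex with $B$ ports has a matrix of size $O(UB)$.

We use three operations.

**Create.** Decide a single base vertex. Give one port the chosen outflow as its offset, and the others offset zero. The capacity bounds become difference constraints on at most three gaps. Let $D$ be their shortest-path closure. On at most three points, circularity reduces to the triangle inequality.

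**Join.** Given two supervertices with gaps $g_1$ and $g_2$, cut their cyclic orders there and concatenate them. Both new gaps at the junctions are copies of $g_1$ and of $g_2$. Keep the offsets and the entries within each part. For $p$ in the first part and $q$ in the second, put

$$D(p,q)=D_1(p,g_1)+D_2(g_2,q),$$

and define $D(q,p)$ symmetrically. Then (3) describes the product of the two feasible sets. For two ports of the same part, $\Delta$ is unchanged. For ports of different parts, it is zero. Hence $D$ is circular.

**Glue.** Suppose the consecutive ports $e=[a,m]$ and $e'=[m,b]$ are the two halves of an edge, and a third port $e''$ follows them. The excess of their midpoint is $o_e+o_{e'}+x(b)-x(a)$. Proceed as follows.

1. Choose the integer $\tau\in[-D(b,a),D(a,b)]$ closest to $-o_e-o_{e'}$.
2. Delete $m$. Add a shortcut from $a$ to $b$ of length $\tau$, and then one from $b$ to $a$ of length $-\tau$.
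3. Delete $b$, and subtract $\tau$ from $o_{e''}$.

Step 1 is exactly the greedy decision for the midpoint. Step 2 computes the shortest-path closure after imposing $x(b)=x(a)+\tau$. Step 3 eliminates $x(b)$. Thus the invariant is preserved, and the matrix remains circular by Lemma 6.

### 3.3. Gluing Many Edges

Rebuilding the matrix after every glue step would take quadratic time. We avoid this by performing groups of steps on smaller matrices.

A *window* in a circular matrix is a run of at least two consecutive points, all double, in which each interval has width at most $2U$. We call these intervals ports as well. Glue steps make sense in any window. The offsets are kept in one global table.

**Lemma 7.** *Let $D$ be a circular matrix of size $N$ with a window of $\ell$ ports. In $\tilde O(N+U\ell)$ time one can construct a circular matrix $\hat D$ of size $O(U\ell)$ with the same window and the following property. Any sequence of glue steps inside the window chooses the same values $\tau$ in both matrices. Moreover, the result $D'$ of these steps on $D$ can be computed from their result $\hat D'$ on $\hat D$ in $\tilde O(N+U\ell)$ time.*

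PROOF (LEMMA 7). Let the window be $[\alpha,\beta]$. Call the other points *outer*, and order them from $\beta$ to $\alpha$. Split every outer double point into a row immediately followed by a column. This creates no new pair of intervals with disjoint interiors, so it preserves circularity.

*Removing the outer mass.* Define $R$ to agree with $D$ whenever at least one index is in the window. For an outer row $p$ and an outer column $q$, put

$$R(p,q)=\begin{cases}D(p,\alpha)+D(\beta,q)-D(\beta,\alpha)&\text{if }p\text{ precedes }q,\\ D(p,\beta)+D(\alpha,q)-D(\alpha,\beta)&\text{otherwise.}\end{cases}\tag{5}$$

The difference $R(p,q)-D(p,q)$ is $\Delta([\beta,p],[q,\alpha])$ in the first case and $\Delta([p,\alpha],[\beta,q])$ in the second. Hence $R\ge D$.

To see that $R$ is circular, take a row interval and a column interval with disjoint interiors. By dividing them at $\alpha$ and $\beta$, we may assume that each lies in $[\alpha,\beta]$ or in $[\beta,\alpha]$. If one lies in the window, the four relevant entries are unchanged.

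Otherwise one interval precedes the other in $[\beta,\alpha]$. The first line of (5) remains valid for $p=\beta$ or $q=\alpha$, and the second for $p=\alpha$ or $q=\beta$. So all four entries are given by the same line. That line is a function of $p$ plus a function of $q$, and hence $\Delta=0$.

Thus $R$ is circular, and each of its nonzero cells has an interval in the window. By the bound on the widths, its mass is at most $4U\ell$.

*Removing outer points.* Put consecutive outer rows $p,p'$ into the same *class* if $\Delta([p,p'],[\alpha,\beta])=0$. There are at most $2U\ell+1$ classes. By nonnegativity of the cells, two rows in one class differ by a constant on the window columns. Define column classes symmetrically.

Obtain $\hat D$ from $R$ by keeping the window and the first and last member of each class. Its size is $O(U\ell)$.

*Recovering $D'$.* For a row $p$ and a column $q$, choose retained representatives $p_0,q_0$ of their classes. A window point represents itself. If both are outer and $p$ precedes $q$, take $p_0$ first and $q_0$ last in its class. If $q$ precedes $p$, make the opposite choice. This preserves their relative order. Put

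$$\gamma=D(p,\alpha)-D(p_0,\alpha)+D(\alpha,q)-D(\alpha,q_0).$$

Then $R(p,q)=R(p_0,q_0)+\gamma$.

The choice of $\tau$ and the second term of (2) use only entries with an index in the window. These entries evolve identically in $D$ and $\hat D$. Also, rows of one class keep their constant difference on the window, and so do columns.

Let $F(p,q)$ be the least second term of (2) over all shortcuts performed. It follows that $F(p,q)=F(p_0,q_0)+\gamma$. On the surviving points we have $D'=\min(D,F)$ and $\hat D'=\min(R,F)$. Since $R\ge D$,

$$D'(p,q)=\min\{D(p,q),\;\hat D'(p_0,q_0)+\gamma\}.\tag{6}$$

By Lemma 6, $D'$ is circular and has size at most $N$. We can therefore apply Lemma 5 to (5) and to (6), which gives both time bounds. □

A pairing of some of the ports of a window is *well nested* if no two pairs cross and no unpaired port lies between two partners.

**Lemma 8.** *Let a supervertex have $B$ ports. Suppose a window contains a well-nested pairing in which each pair consists of the two halves of an edge. All pairs can be glued in $\tilde O(UB)$ time. In the same time, a feasible potential of the result can later be extended to all the original gaps, respecting these decisions.*

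PROOF (LEMMA 8). We use a recursive procedure that receives a matrix and a window. It passes to $\hat D$ by Lemma 7, performs the required steps there, and returns the result by (6). Calls without pairs are skipped. The steps on $\hat D$ are performed as follows.

- If the window consists of a single pair, glue it directly. This takes $\tilde O(U)$ time by Lemmas 5 and 6.
- If the window consists of $k>1$ mutually nested pairs, recurse on the inner $\lceil k/2\rceil$ pairs. The remaining pairs then form a window; recurse on it.
- Otherwise, halve the sequence of ports. Recurse on each half, with the pairs contained in it. The remaining pairs all go from one half to the other. They are now contiguous and mutually nested; recurse on them.

A call with $\ell$ ports makes at most three subcalls, each on a matrix of size $O(U\ell)$. Charge the applications of Lemma 7 in these subcalls to the caller. The cost $Z$ for mutually nested pairs and the general cost $T$ satisfy, up to rounding,

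$$Z(\ell)\le2Z(\ell/2)+\tilde O(U\ell),\qquad T(\ell)\le2T(\ell/2)+Z(\ell)+\tilde O(U\ell).$$

The total is $\tilde O(UB)$. We keep all intermediate matrices.

To extend a potential, undo the steps in reverse order. For a step with points $a,m,b$, set $x(b)=x(a)+\tau$. Then compute $x(m)$ by (4), using the matrix just before that step.

The minimum in (4) can be evaluated inside the recursion. When the reverse traversal passes from $D$ to $\hat D$, it holds a value $y(p)$ for every surviving row of $D$. At the top, $y=x$. Give the first row $p_0$ of each class the value

$$\min_{p\text{ in the class}}\bigl(y(p)+D(p,\alpha)-D(p_0,\alpha)\bigr).$$

All other retained rows keep their values. Rows of one class have the same constant difference on the window throughout the call. Thus the minimum (4) for a window column is unchanged, at every step of the call.

The values computed for restored window points are passed back to the caller. At a leaf of the recursion, the minimum has $O(U)$ terms. Hence the same recurrences bound the running time. □

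All numbers have polynomial size. A glue step increases the sum of the absolute offsets by at most $2U$, so the entries for actual supervertices are $O(nU)$. Each of the logarithmically many nested uses of (5) enlarges this bound by at most a constant factor.

### 3.4. Shrinking a Subgraph

The current supervertices and the root form a plane multigraph. The order of the edges around a supervertex is the order of its ports.

**Lemma 9.** *Let $H$ be a connected induced subgraph of this multigraph, not containing the root, with $B$ ports in total. Suppose all edges leaving $H$ lie in one face of $H$. Then all midpoints inside $H$ can be decided, and $H$ shrunk to one supervertex, in $\tilde O(UB)$ time. In the same time, a feasible potential of the result can be extended to its constituents.*

PROOF (LEMMA 9). Take a spanning tree of $H$ and draw an auxiliary edge closely parallel to each tree edge. Contracting an auxiliary edge is a join.

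To perform all these joins, choose a centroid of the tree and recursively join each remaining component. Then join the results to the centroid at once. Every entry of the resulting matrix is a sum of at most three stored entries, so Lemma 5 applies. The recursion has logarithmic depth and takes $\tilde O(UB)$ time.

Every edge of $H$ is now a loop at one vertex of a plane graph, so the loops do not cross. By assumption, no loop separates two edges that leave $H$. At least one edge leaves $H$, since the root is outside. Omit its port and take all other ports as the window. The loops form a well-nested pairing, and Lemma 8 applies.

A join is undone by restricting the potential to its parts. □

## 4. The Maximum Flow Algorithm

### 4.1. Choosing the Subgraphs

We use the following consequence of Goodrich's linear-time separator decomposition [10]. Given a planar graph with $N$ vertices and an integer $r\ge1$, one can find in $O(N)$ time at most $CN/\sqrt r$ vertices whose removal leaves components with at most $r$ vertices each. Here $C$ is an absolute constant.

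We construct nested partitions of $V$ into connected *clusters*. The clusters of level zero are single vertices. Let $z_0$ be a sufficiently large constant and put $z_{i+1}=z_i^5$. Clusters of level $i$ will have at most $z_i$ vertices. Let $m_i$ be the number of edges between different clusters of level $i$.

Contracting these clusters gives a connected planar graph with at most $m_i+1$ vertices. If it has at most $z_i^4$ vertices, the next level consists of the single cluster $V$, and we stop. Otherwise apply the separator result with $r=z_i^4$. Each remaining component and each removed vertex becomes a cluster of level $i+1$.

A removed vertex is incident to at most $3z_i$ edges of $G$. Therefore

$$m_{i+1}\le 6Cm_i/z_i\le m_i/\sqrt{z_i},\qquad\text{and so}\qquad m_i=O\bigl(n/z_i^{1/10}\bigr).\tag{7}$$

Each level is built from the preceding contracted graph in $O(m_i)$ time. The hierarchy thus takes $O(n)$ time.

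### 4.2. The Order of Shrinking

A cluster may surround other parts of the graph, whereas Lemma 9 requires all leaving edges to lie in one face. We therefore process surrounded parts first and absorb them. Each cluster $X$ is called with an *exit*, an edge with exactly one end in $X$.

**Algorithm 1: Maximum flow by greedy shrinking**

```
1: Normalize the network and construct the clusters
2: Create a supervertex for each base vertex
3: Shrink(V, edge to the root)
4: Undo all shrinking operations, extending the potential
5: Convert the resulting pseudoflow by Lemma 4

Shrink(X, e):
6: if X has level zero then return
7: Take a spanning tree of the adjacency graph of the children
   of X, rooted at the child incident to e
8: Call Shrink on the children, each before its parent in this tree;
   its exit is an edge to that parent, or e for the root child
9: Let H be induced by the supervertices that contain vertices of X,
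   and let F be the face of H that contains e
10: Shrink H, together with everything in its other faces, by Lemma 9
```

PROOF (THEOREM 1). Call a base vertex *visited* once its level-zero cluster has been called. By induction from the top level, the exit of a cluster $X$ leads to the root or to a vertex visited after all vertices of $X$. Following the exits of level-zero clusters therefore leads from any unvisited vertex to the root through unvisited vertices only.

We say that a finished cluster *owns* the supervertex produced at the end of its call. A level-zero cluster owns its initial supervertex. We show inductively that only visited vertices are merged, and that the ports of the supervertex owned by $X$ belong to edges leaving $X$.

In line 9, the graph $H$ is connected because $X$ is. Its supervertices are owned by children of $X$. The other end of $e$ is unvisited or is the root. Hence the root and all unvisited vertices lie in $F$, and everything in the other faces has been visited.

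Adding those parts keeps the subgraph connected, since $G$ is connected. All edges leaving the enlarged subgraph lie in $F$ and start in $H$. By induction they start in $X$, and they end outside $X$. This proves the claim and shows that Lemma 9 applies.

At the end, a single supervertex remains. Its only port is the edge to the root, which carries no flow. All other nodes have been decided by the greedy rule. Give the single gap potential zero and extend it downwards by Lemma 9. Formula (3) at the initial supervertices gives a pseudoflow that agrees with every decision. Lemma 4 proves correctness.

It remains to bound the running time. Let $B(X)$ be the total number of ports of the supervertices merged in line 10. These supervertices are found in $O(B(X))$ time by tracing $F$ and searching from the edges in the other faces. Let $B_i(X)$ be the contribution of those owned by clusters of level $i$.

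If such an owner still has its own supervertex, its parent cluster has started but not finished. That parent is $X$ or an ancestor of $X$. So all these owners lie in a single cluster of level $i+1$, and

$$B_i(X)\le3z_{i+1}.$$

Each supervertex is consumed only once, so

$$\sum_XB_i(X)\le2m_i+1.$$

Since $\sum_{i\ge0}(i+1)^{-2}<2$, every $X$ has a level $i$ with $B(X)\le2(i+1)^2B_i(X)$. For any constant $\kappa$, it follows from (7) that

$$\sum_XB(X)\log^\kappa(2B(X))=O\Bigl(\sum_i(i+1)^2m_i\log^\kappa z_i\Bigr)=O(n).$$

Choose $\kappa$ so that Lemma 9 takes $O(UB\log^\kappa(2UB))$ time. All shrinking and undoing then costs $O(nU\log^\kappa(2U))$. The remaining bookkeeping costs $O(n+\sum_i m_i)=O(n)$, and line 5 costs $O(nU)$. □

PROOF (COROLLARY 2). Direct all edges from the left class to the right class. Join $s$ to the left class and the right class to $t$, and give every arc capacity one. Each left vertex has total entering capacity one, and each right vertex has total leaving capacity one. The network is thus $1$-bounded. The algorithm returns an integral maximum flow, which is a maximum matching. □

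## 5. Grid Instances

A grid with arc capacities at most $U$ is $8U$-bounded. We attach the root at a corner, in the outer face. We build a binary tree of rectangles by repeatedly halving a longer side.

A rectangle with $A$ grid vertices has $O(\sqrt A)$ ports. Indeed, either its aspect ratio is bounded, or all cuts so far were parallel and its long sides lie on the border of the grid. Rectangles have no holes. Thus Lemma 9 builds the supervertex of a rectangle from those of its two halves in $\tilde O(U\sqrt A)$ time.

### 5.1. Larger Capacities

We use three known results on planar graphs with $N$ vertices.

- A maximum flow with multiple sources and sinks can be computed in $O(N\log^3N)$ time, and it is integral for integer capacities [2]. Limited supplies and demands are modelled by pendant vertices.
- For nonnegative arc lengths, distances between vertices of one face can be queried in $O(\log N)$ time after $O(N\log N)$ preprocessing [13].
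- All cycles of positive flow can be cancelled in $O(N)$ time without changing net outflows [12]; see also [2].

PROOF (THEOREM 3(a)). Call the maximal rectangles with at most $U^4$ vertices *blocks*. We replace the work inside each block by two planar flow computations.

First, send a maximum flow from the positive supplies to the negative supplies and the port midpoints, treating the latter as unlimited sinks. Second, send a maximum residual flow from the port midpoints to the remaining negative excesses. Fix the resulting outflows of all interior nodes.

After the first computation, the set reachable from positive interior excess contains no port midpoint and no negative excess. No residual arc leaves it, so the second flow does not enter it. After the second computation, the set that can reach negative interior excess contains no port midpoint and no positive excess.

Both sets consist of nodes whose outflows are now fixed. Their cuts therefore remain saturated in every pseudoflow that agrees with these values. So no residual path from positive to negative excess can ever start or end inside a block. For endpoints decided later, the proof of Lemma 4 applies unchanged.

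To construct the supervertex of a block, identify its port midpoints to one vertex and take the current port values as offsets. The permitted changes of the flow are the circulations in the residual graph. These are the differences of face potentials that respect the residual capacities [11, 17].

Hence (3) holds when $D$ is the matrix of dual distances between the gaps. The gaps lie on one face of the dual graph. If two chords meet, the corresponding shortest paths meet, and exchanging their tails proves (1). A block with $A$ vertices has $O(A)$ pairs of gaps, so $D$ takes $O(A\log A)$ time to compute. A feasible potential on the gaps later extends to all faces by one multi-source run of Dijkstra's algorithm.

The blocks cost $O(n\log^3U)$ in total. In each dyadic range of areas $A\ge U^4$, there are $O(n/A)$ rectangles above them. These cost

$$\sum_A O(n/A)\,\tilde O(U\sqrt A)=O\bigl(n\log^{O(1)}U/U\bigr)=O(n).$$

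Finally, we avoid the unit path decomposition of Lemma 4. Cancel the cycles in the base graph and saturate the terminal arcs. Remove positive excess by reducing incoming flow in reverse topological order. Remove negative excess by reducing outgoing flow in topological order. No flow enters the source side of the cut from Lemma 4, so these steps leave that cut saturated. They take $O(n)$ time. □

### 5.2. Changing Capacities

PROOF (THEOREM 3(b)). Build the supervertices of all rectangles by Lemma 9, starting from single grid vertices. Edges of capacity zero are kept, so the graph never changes. Summing over the dyadic ranges of areas gives the preprocessing bound.

With each rectangle, store the total positive supply and the total positive excess of its decided nodes. Also store the flow sent directly along paths $s,v,t$ during normalization. By Lemma 4, the values for the whole grid determine the maximum flow value.

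Normalization is local, and the data of a rectangle depend only on the capacities at its vertices. After one capacity changes, we recompute the rectangles that contain an end of that arc, from the bottom up. The result is what a new run would have produced. The areas of these rectangles grow geometrically, so the time is $\tilde O(U\sqrt n)$.

A vertex $v$ lies outside the largest source side of a minimum cut exactly when it can reach $t$ in the residual graph of a maximum flow. This holds exactly when increasing $c(s,v)$ by one increases the maximum flow value. One update and its reversal therefore answer the query. □

## 6. Conclusion

Shrinking and greedy routing suffice to solve maximum flow problems on planar base graphs, once a supervertex is allowed to carry the constraints of its interior. For integer capacities with bounded vertex throughput, these constraints have a description proportional to the boundary, and descriptions can be merged in near-linear time. This gives optimal worst-case running time for planar bipartite matching and for the two-dimensional random-field instances with uniform integer fields considered in [15].

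We have not implemented the algorithm and make no claim about its practical speed. For general planar base graphs, the dependence on $U$ is pseudo-polynomial; the logarithmic dependence and the update bound are proved only for grids. Real capacities, eight-neighbour grids and three-dimensional grids are not covered, since the method uses both integrality and planarity.
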